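# A Pigeonhole Proof of Finite Termination for a Relaxed Entropic Cutting Plane Method

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lin, Wu & Sheu (2012) introduced a relaxed entropic cutting plane method for feasible min-max programs with semi-infinite constraints, where the data are continuous and the underlying sets are compact. Their main theorem asserts finite termination and an error bound. Under the same assumptions, we prove termination, the feasibility bound and the upper bound on the objective value, with the original constants. The proof rests on one pigeonhole argument in the index sets. It needs no subsequences or limit functions, and it also bounds the number of iterations. The remaining assertion of the original theorem, a lower bound on the objective value, is false in general. We give an affine counterexample, and we prove this assertion whenever the feasibility tolerance is below a positive threshold determined by the problem and the objective tolerance.

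**Keywords**—Min-max Programs, Semi-infinite Constraints, Entropic Regularization, Finite Termination, Pigeonhole Principle.

## 1. INTRODUCTION

The subject of this note is the program

$$
(P)\qquad \min_{x\in X}\ F(x)\quad \text{s.t.}\quad g(s,x)\le 0,\ \ \forall s\in S, \tag{1}
$$

where $F(x)=\max_{t\in T}f(t,x)$. Throughout, $X\subset\mathbb R^n$ and $T,S\subset\mathbb R^d$ are nonempty compact sets, $f:T\times X\to\mathbb R$ and $g:S\times X\to\mathbb R$ are continuous, and (1) is feasible. Put $G(x)=\max_{s\in S}g(s,x)$. Both $F$ and $G$ are continuous, so (1) has an optimal solution $x^*$. We write $\alpha^*=F(x^*)$.

Cutting plane methods replace an infinite index set by a finite subset, which grows as violated indices are found. See Kelley (1960), Blankenship & Falk (1976) and the survey of Hettich & Kortanek (1993). Sheu & Lin (2004) combined this approach with the entropic regularization of Fang et al. (1997), and Auslender et al. (2009) gave a general framework for such combinations in the convex case.

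Algorithm 2 of Lin, Wu & Sheu (2012) may add *any* index of $T$ violated by more than a tolerance $\gamma$, and *any* index of $S$ violated by more than a tolerance $\eta$. Their main result, Theorem 8, states that it stops after finitely many iterations at a point $\bar x$ with

$$
G(\bar x)\le\eta,\qquad |F(\bar x)-\alpha^*|\le \frac{\ln\bar m}{\bar p}+\gamma . \tag{2}
$$

Here $\bar m$ is the final number of indices from $T$, and $\bar p$ is the final smoothing parameter. Their proof treats $T$ and $S$ by two separate subsequence arguments. The one for $T$ also builds a monotone limit of the partial maxima, invokes Dini's theorem, and passes to the limit in the subproblems.

Short arguments are known for related methods. Harwood et al. (2019, Lemma 2) apply uniform continuity along a convergent subsequence of iterates. The closest to ours is that of Mutapcic & Boyd (2009, Section 5.2), in the tradition of Kelley (1960). Under a Lipschitz condition in $x$, they show that the iterates stay a fixed distance apart and count them by volume. The principle of counting separated points in a bounded set is thus standard, and we claim no novelty for it.

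For the present algorithm, however, the iterates need not be separated: in Problem 6 below they all coincide. To adapt the known argument, one would adjoin an epigraph coordinate, bound it, and compare the solutions of different subproblems. We count the *indices* instead. A new index is compared with the old ones at the same point $x$, so no relation between different iterates is needed, and one inequality for each of $T$ and $S$ suffices. No Lipschitz condition, volume estimate or passage to a limit occurs.

One part of (2) needs correction. The original proof derives the lower bound on $F(\bar x)-\alpha^*$ from $F(x^*)\le F(\bar x)$, which can fail because $\bar x$ need not be feasible. In fact (2) itself can fail, by an arbitrarily large amount. We prove all the other assertions without additional hypotheses, and we prove the whole of (2) when $\eta$ is sufficiently small.

Section 2 contains the algorithm and the proof. Section 3 gives the counterexample and shows that our bound on the number of indices can be attained.

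## 2. THE RELAXED ALGORITHM AND ITS TERMINATION PROOF

For $T_m=\{t_1,\dots,t_m\}\subset T$ and $p>0$, let

$$
F_p^m(x)=\frac1p\ln\sum_{i=1}^m\exp\{pf(t_i,x)\}.
$$

The sum is at least each of its terms and at most $m\exp\{pF(x)\}$. Hence

$$
f(t_i,x)\le F_p^m(x)\le F(x)+\frac{\ln m}{p},\qquad 1\le i\le m,\ \ x\in X. \tag{3}
$$

Given also $S_l=\{s_1,\dots,s_l\}\subset S$, the subproblem is

$$
(P_{m,l,p})\qquad \min_{x\in X}\ F_p^m(x)\quad\text{s.t.}\quad g(s,x)\le0,\ \ \forall s\in S_l .
$$

Its feasible set is compact and contains $x^*$, so the minimum is attained. We keep the measure of accuracy used by Lin, Wu & Sheu (2012).

**Definition 1.**

A point $x\in X$ is an *$(a,b)$-optimal solution* of (1) if $|F(x)-\alpha^*|\le a$ and $G(x)\le b$.

**Algorithm 1** (Algorithm 2 of Lin, Wu & Sheu, 2012)

**Initial.** Choose $\delta,\gamma,\eta,p_1>0$, $\epsilon>1$, $t_1\in T$ and $s_1\in S$. Set $m=l=1$ and $p=p_1$.

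**Step 1.** Let $x$ be a minimizer of $(P_{m,l,p})$.

**Step 2.** If $F(x)\le F_p^m(x)+\gamma$, $G(x)\le\eta$ and $1/p\le\delta$, return $(\bar x,\bar m,\bar p)=(x,m,p)$ and stop.

**Step 3.** If some $t\in T$ satisfies $f(t,x)>F_p^m(x)+\gamma$, take any such $t$ as $t_{m+1}$, increase $m$ by one, and choose $p\ge(\ln m)^2$.

**Step 4.** If some $s\in S$ satisfies $g(s,x)>\eta$, take any such $s$ as $s_{l+1}$ and increase $l$ by one.

**Step 5.** If $1/p\ge\delta$, replace $p$ by $\epsilon p$.

**Step 6.** Return to Step 1.

To prevent overflow, the original formulation subtracts a constant from $F_p^m$ in Step 1 and adds it back in Steps 2 and 3. This changes neither the minimizers nor the tests, so we omit it. We write $p_1>0$ because the subproblem is undefined at $p=0$.

Since $f$ and $g$ are uniformly continuous, there is $\rho>0$ such that, for all $x\in X$,

$$
\begin{aligned}
|f(t,x)-f(t',x)|&\le\gamma &&\text{if } t,t'\in T,\ \|t-t'\|\le\rho,\\
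|g(s,x)-g(s',x)|&\le\eta &&\text{if } s,s'\in S,\ \|s-s'\|\le\rho .
\end{aligned} \tag{4}
$$

Cover the bounded set $T\cup S$ by finitely many cubes of diameter at most $\rho$, and let $N$ be their number.

**Proposition 2.**

*Throughout every run of Algorithm 1, $m\le N$ and $l\le N$.*

**Proof.**

When Step 3 adds $t_{m+1}$ at the current point $x$, (3) gives

$$
f(t_{m+1},x)>F_p^m(x)+\gamma\ge f(t_i,x)+\gamma,\qquad i\le m .
$$

When Step 4 adds $s_{l+1}$, the constraints imposed in Step 1 give

$$
g(s_{l+1},x)>\eta\ge g(s_j,x)+\eta,\qquad j\le l .
$$

By (4), no cube contains two of the $t_i$ or two of the $s_j$. ■

For the lower bound in (2) only, we need the number

$$
\eta_0=\min\{G(x): x\in X,\ F(x)\le\alpha^*-\gamma\},\qquad \min\emptyset=+\infty. \tag{5}
$$

The minimum is taken over a compact set containing no feasible point of (1). Thus $\eta_0>0$.

**Theorem 3.**

*Every run of Algorithm 1 stops in Step 2 after finitely many iterations, and its output satisfies*

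$$
G(\bar x)\le\eta,\qquad F(\bar x)-\alpha^*\le\frac{\ln\bar m}{\bar p}+\gamma. \tag{6}
$$

*If $\eta<\eta_0$, or if $\bar x$ is feasible for (1), then $\bar x$ is a $\left(\frac{\ln\bar m}{\bar p}+\gamma,\ \eta\right)$-optimal solution of (1).*

**Proof.**

Suppose that a run never stops. By Proposition 2, from some iteration on no index is added. In each such iteration the first two tests of Step 2 hold, so the third fails, and $p<1/\delta$. But each such iteration changes $p>0$ only by multiplying it by $\epsilon>1$ in Step 5. Hence $p$ cannot remain below $1/\delta$, a contradiction.

At termination, Step 2 gives $G(\bar x)\le\eta$. Using Step 2, then the feasibility of $x^*$ for the last subproblem, and then (3), we obtain

$$
F(\bar x)\le F_{\bar p}^{\bar m}(\bar x)+\gamma\le F_{\bar p}^{\bar m}(x^*)+\gamma\le\alpha^*+\frac{\ln\bar m}{\bar p}+\gamma .
$$

This proves (6). Under either additional hypothesis we have $G(\bar x)<\eta_0$, so (5) gives $F(\bar x)>\alpha^*-\gamma$. Together with (6), this yields (2). ■

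This completes the proof of the main result. The same count also gives bounds that hold before the algorithm is run. Put $q=\min\{p_1,(\ln2)^2\}$, and let $J$ be the least nonnegative integer with $q\epsilon^J\ge1/\delta$.

**Corollary 4.**

*Algorithm 1 solves at most $(2N-1)(J+1)$ subproblems, and $(\ln\bar m)/\bar p\le\delta\ln N$.*

**Proof.**

We always have $p\ge q$. Call an iteration *idle* if it neither stops nor adds an index. An idle iteration begins with $p<1/\delta$ and multiplies $p$ by $\epsilon$, so at most $J$ idle iterations occur in succession. By Proposition 2, at most $2(N-1)+1$ iterations are not idle, and the last iteration is one of these. This proves the first bound. The second follows from $\bar m\le N$ and $1/\bar p\le\delta$. ■

## 3. EXAMPLES

The first example shows that the last assertion of Theorem 3 cannot be made unconditional, even for affine data with a strictly feasible point.

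**Problem 5.**

*Given any $\gamma,\eta>0$ and $K>\gamma$, let*

$$
X=[-1,1],\qquad T=S=[0,1],\qquad f(t,x)=-Kx,\qquad g(s,x)=\eta(x+s-1).
$$

Here $G(x)=\eta x$. The feasible set is $[-1,0]$, and $\alpha^*=0$. Start Algorithm 1 with $s_1=0$, the remaining parameters being arbitrary. The constraint $g(0,x)\le0$ holds on all of $X$, and $F_p^1(x)=F(x)=-Kx$. So Step 1 returns $x=1$ for every $p$. Since $F(1)=F_p^1(1)$ and $G(1)=\eta$, no index is ever added. The algorithm stops with $\bar x=1$ and $\bar m=1$, and

$$
|F(\bar x)-\alpha^*|=K>\gamma=\frac{\ln\bar m}{\bar p}+\gamma .
$$

Thus the two-sided estimate in Theorem 8 of Lin, Wu & Sheu (2012) is false as stated. Moreover $\eta_0=\eta\gamma/K$, so $\eta/\eta_0=K/\gamma$ can be any number greater than one. The threshold $\eta_0$ in Theorem 3 therefore cannot be replaced by $c\eta_0$ for any constant $c>1$.

The second example shows that the bound $m\le N$ can be attained while the iterate never moves.

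**Problem 6.**

*Given $0<\gamma<1$, let*

$$
X=[-1,1],\qquad T=S=[0,1],\qquad f(t,x)=x^2+t,\qquad g(s,x)=-1 .
$$

We may take $\rho=\gamma$ and $N=\lceil1/\gamma\rceil$. Put $h=1/(N-1)$, so that $h>\gamma$. Start with $t_1=0$ and

$$
p_1>\max\left\{\frac1\delta,\ (\ln N)^2,\ \frac{\ln N}{h-\gamma}\right\}.
$$

Then $p=p_1$ may be kept throughout, and Step 1 always returns $x=0$. If $T_m=\{0,h,\dots,(m-1)h\}$ with $m<N$, then $mh\in T$ and

$$
F_p^m(0)+\gamma\le(m-1)h+\frac{\ln m}{p}+\gamma<mh=f(mh,0).
$$

Hence the algorithm does not stop, and Step 3 may choose $t_{m+1}=mh$. This run ends with $\bar m=N$.

## 4. CONCLUSION

The relaxed algorithm of Lin, Wu & Sheu terminates because it never selects two nearby indices from the same index set. The termination argument uses neither the optimality of the iterates nor the growth rule $p\ge(\ln m)^2$. It needs only that each iterate satisfies the current constraints and that Step 3 keeps $p$ positive. Optimality enters once, in the upper bound (6). The lower bound in the original theorem fails in general, but it holds whenever $\eta<\eta_0$.
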